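# The critical strong mixing exponent for the avoidance of saddle points by the Robbins–Monro algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Robbins–Monro algorithm in $\mathbb R^d$, with steps $a/n$ and a prescribed initial value, near a linearly unstable root. The data are stationary with strong mixing coefficients $O(n^{-b})$, the $C^2$ norm of the observed field has tails $O(t^{-p})$ with $p>2$, and the partial sums of the noise in the unstable directions are not bounded in probability. If $b>p/(p-2)$, the root is almost surely avoided, in every dimension. For each $b<p/(p-2)$ this fails in some finite dimension: a stochastic gradient algorithm converges with positive probability to the saddle point of a quadratic function, although the noise at that point is independent and uniform on a cube. No mixing rate is needed if the data are absolutely regular or the root is repulsive. The case $b=p/(p-2)$ is left open.

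Mathematics Subject Classification: 62L20, 60G10, 60F15.
Key words: stochastic approximation, strong mixing, saddle point, trap.

## 1 Introduction

Robbins and Monro [23] proposed a recursive way of solving the equation

$$R(x)=0,\qquad R(x)=E\,\widetilde R(x,\xi),\tag{1}$$

when only the random values $\widetilde R(x,\xi_n)$ can be observed. They proved convergence in mean square for independent observations, and Blum [2] obtained almost sure convergence. Doukhan and Brandière [10] treated weakly dependent noise. Dahmani and Ait Saidi [7] considered a single stable root on the line, with steps $a/n$, errors with tails $t^{-p}$, and strong mixing coefficients $O(n^{-b})$.

When (1) has several roots, consistency also requires that the algorithm should not settle on an unstable one, such as a saddle point of a risk function. Pemantle [18] and Brandière and Duflo [5] showed that martingale difference noise prevents this if it excites the unstable directions. Raimond and Tarrès [21] corrected and extended the results of [5], and stochastic gradients are studied in [16]. Small remainders are allowed in [21], which covers Markovian noise when a suitable solution of the Poisson equation exists. Stable manifold arguments [17], [20] need no excitation, but they concern almost every initial value and do not decide a prescribed one. The recent counterexample [15] concerns nonsmooth functions.

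Strong mixing raises a particular difficulty. It controls the noise at each fixed point, whereas the algorithm reads the noise at a point that depends on the whole past.

Our main result answers the question under the tail and mixing conditions of [7], for stationary data, $C^2$ fields and steps $a/n$. Excited unstable roots are avoided in every dimension if $b>p/(p-2)$ (Theorem 1). For each smaller $b$, an excited saddle point can be the limit, in a dimension that depends on the parameters (Theorem 2). We do not settle the case of equality. The threshold belongs to strong mixing in several dimensions: under absolute regularity, and on the line, no rate is required (Theorem 3).

## 2 Algorithm and asymptotic study above the critical exponent

Let $(\xi_n)_{n\in\mathbb Z}$ be a strictly stationary sequence in a Polish space. Put $\mathcal F_n=\sigma(\xi_i,\,i\le n)$ and

$$\alpha(n)=\sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\mathcal F_0,\ B\in\sigma(\xi_i,\,i\ge n)\}.$$

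Given a measurable field $\widetilde R$, a constant $a>0$ and a deterministic $X_1\in\mathbb R^d$, define

$$X_{n+1}=X_n-\frac an\,\widetilde R(X_n,\xi_n).\tag{2}$$

We use the following assumptions.

**H1 :** On a closed ball $U$ centred at $\theta$, the field $\widetilde R(\cdot,\xi)$ is of class $C^2$, and $L(\xi)=1+\|\widetilde R(\cdot,\xi)\|_{C^2(U)}$ satisfies $EL(\xi_0)<\infty$. Moreover $R(\theta)=0$, and $R'(\theta)$ has an eigenvalue with negative real part. We denote by $\Pi$ the spectral projection associated with all such eigenvalues.

**H2 :** The sums $\sum_{i=1}^n\Pi\widetilde R(\theta,\xi_i)$ are not bounded in probability.

**H3 :** $P(L(\xi_0)>t)=O(t^{-p})$, where $2<p\le\infty$. For $p=\infty$ this means that $L$ is bounded, and we read $p/(p-2)$ as $1$.

**H4 :** $\alpha(n)=O(n^{-b})$, where $b>0$.

For independent data, (H2) says only that $\Pi\widetilde R(\theta,\xi_0)$ is not almost surely zero. In general it says that this variable is not a coboundary [24].

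**Theorem 1.** *Under (H1)–(H4), if $b>p/(p-2)$, then $P(X_n\to\theta)=0$.*

We take $\theta=0$ and write

$$H=-a\widetilde R,\quad A=-aR'(0),\quad Z(x,\xi)=H(x,\xi)-EH(x,\xi_0),\quad Y_i=\Pi H(0,\xi_i).$$

The letter $C$ denotes constants that may change from line to line.

After decreasing $p$, we may assume in this section that $p<\infty$, $EL^p<\infty$ and $b>p/(p-2)$. Then $\sum\alpha(n)^{1-2/p}<\infty$. Davydov's inequality [22] gives, for real weights $\omega_i$,

$$\operatorname{Var}\sum_i\omega_if(\xi_i)\le C\|f(\xi_0)\|_p^2\sum_i\omega_i^2.\tag{3}$$

Under the same conditions the invariance principle holds [11]: the process $n^{-1/2}\sum_{i\le nt}Y_i$ converges in law to a Brownian motion $(B_t)$ with covariance $\Gamma=\lim n^{-1}\operatorname{Var}\sum_{i\le n}Y_i$.

We first need a bound that is uniform in $x$. Moment bounds of the type used in [1] would require $b$ to grow with $d$. We use instead Grothendieck's theorem [19], in the following form. If $S,S'$ are finite sets and a real bilinear form satisfies $|\varphi(f,g)|\le\|f\|_\infty\|g\|_\infty$, then there are probability measures $\lambda,\lambda'$ on $S,S'$ such that

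$$|\varphi(f,g)|\le2\|f\|_{L^2(\lambda)}\|g\|_{L^2(\lambda')}.$$

Grothendieck's inequality was applied to strong mixing in [9]. The interpolation and doubling steps below follow [4] and [14].

For an interval $I$ of integers, put $W_I(x)=\sum_{i\in I}Z(x,\xi_i)/i$, and let $\|W_I\|$ be its norm in $C^1(U)$.

**Lemma 1.** *Under the assumptions of Theorem 1, there are $c\in(0,1/4)$, events $G_N$ and random variables $K_N\ge1$ such that $P(G_N^c)\le CN^{-c}$ and $EK_N\le C$. On $G_N$ we have*

$$\frac1N\sum_{N\le i<2N}L(\xi_i)\le K_N\le N^{1/2}$$

*and, for every interval $I\subset[N,2N)$,*

$$\|W_I\|\le K_NN^{-1/2}\left((|I|/N)^{3/8}+N^{-c}\right).\tag{4}$$

*Proof.* Let $\mathcal A,\mathcal B$ be finite $\sigma$-fields with strong mixing coefficient at most $\alpha>0$. Covariance is then a bilinear form of norm at most $4\alpha$ for the supremum norms. Let $\lambda,\lambda'$ be the corresponding measures on the atoms of positive probability. For $\varrho\in(0,1)$, the events

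$$A_0=\{d\lambda/dP\le\varrho/(8\alpha)\},\qquad B_0=\{d\lambda'/dP\le\varrho/(8\alpha)\}$$

each have probability at least $1-8\alpha/\varrho$. The operator $g\mapsto1_{A_0}\big(E[g1_{B_0}|\mathcal A]-E[g1_{B_0}]\big)$, acting on $\mathcal B$-measurable functions, has norm at most $\varrho$ in $L^2$ and at most $2$ in $L^\infty$. By the Riesz–Thorin theorem, for $\nu\ge2$,

$$|\operatorname{Cov}(f,g)|\le2\varrho^{2/\nu}\|f\|_{\nu/(\nu-1)}\|g\|_\nu\tag{5}$$

whenever $f,g$ are measurable for $\mathcal A,\mathcal B$ and vanish outside $A_0,B_0$, respectively.

The condition $b>p/(p-2)$ is equivalent to $\frac1{1+b}+\frac1{2(p-1)}<\frac12$. We can therefore choose $\kappa_1,\kappa_2>0$ and $c\in(0,1/4)$ with

$$\kappa_1(1+b)\ge1+c,\qquad\kappa_2(p-1)\ge\tfrac12+c,\qquad\kappa_1+\kappa_2\le\tfrac12-2c.$$

Put $q=\lceil N^{\kappa_1}\rceil$ and $T=N^{\kappa_2}$. Fix an integer $\nu>\max(d,4/c)$, so that $\nu>16$, and define $\varrho$ by $2^{\nu+2}\varrho^{2/\nu}=1$.

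Approximate $Z1_{\{L\le T\}}$ by a simple function with values in the separable space $C^2(U)$, and centre it. This gives a centred field $Z'(\cdot,\xi)$ with finitely many values and

$$\|Z'\|_{C^2}\le CT,\qquad E\|Z'\|_{C^2}^p\le C,\qquad E\|Z-Z'\|_{C^2}\le CN^{-1/2-c}.$$

The contribution of $Z-Z'$ to (4) is absorbed by including in $K_N$ the variable $N^{c-1/2}\sum_{N\le i<2N}\|(Z-Z')(\cdot,\xi_i)\|_{C^2}$, whose mean is bounded.

Starting at $N$, cover $[N,2N)$ by $2m$ consecutive blocks of length $q$, where $m\le CN/q$ is a power of two. Group the odd blocks dyadically, and likewise the even blocks. A group $J$ of level $k$ contains $2^k$ blocks. For $k\ge1$, its halves $J',J''$ are at distance at least $q$.

Define $G(J)=\Omega$ at level $0$, and

$$G(J)=G(J')\cap G(J'')\cap A_0\cap B_0$$

at higher levels, where $A_0,B_0$ are associated with the $\sigma$-fields generated by $Z'$ on $J'$ and $J''$. The intersection $G$ of all these events satisfies $P(G^c)\le Cmq^{-b}\le CN^{-c}$. It does not depend on $x$.

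Put $V_J=\sum_{i\in J}(N/i)Z'(\cdot,\xi_i)$. Let $v_J$ be a fixed coordinate of $V_J$, or of one of its first two derivatives, at a fixed point. Let $M_k$ be the maximum of $\|v_J1_{G(J)}\|_\nu$ at level $k$. By (3), $\|v_J\|_2\le\sigma_k:=C(2^kq)^{1/2}$. Apply

$$(x+y)^\nu\le x^\nu+y^\nu+2^\nu(x^{\nu-1}y+xy^{\nu-1})$$

to $x=|v_{J'}|1_{G(J')\cap A_0}$ and $y=|v_{J''}|1_{G(J'')\cap B_0}$. By (5), its symmetric version and Young's inequality,

$$M_{k+1}^\nu\le3M_k^\nu+2^{\nu+1}M_k^{\nu-1}\sigma_k\le4M_k^\nu+C\sigma_k^\nu.$$

Since $M_0\le CqT$ and $\nu>4$, it follows that $M_k\le C\big((2^kq)^{1/2}+N^{2/\nu}qT\big)$.

Now integrate over $U$ and use the Sobolev embedding $W^{2,\nu}(U)\subset C^1(U)$. There are at most $CN/(2^kq)$ groups of level $k$. Hence the maximum $V_k^*$ of $1_G\|V_J\|$ over these groups satisfies

$$EV_k^*\le CN^{1/\nu}(2^kq)^{1/2-1/\nu}+CN^{3/\nu}qT.$$

With $t_k=N^{1/8}(2^kq)^{3/8}+N^{4/\nu}qT$, the variable $K'=\sum_kV_k^*/t_k$ therefore has bounded mean.

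An interval $I$ consists of at most two incomplete blocks and, for each $k$ with $2^kq\le|I|$, at most four groups of level $k$. On $G$, the contribution of $Z'$ to $N\|W_I\|$ is thus at most

$$CqT+4K'\sum_{2^kq\le|I|}t_k\le C(1+K')\left(N^{1/8}|I|^{3/8}+N^{1/2-c}\right).$$

This proves (4). Finally, add $N^{-1}\sum_{N\le i<2N}L(\xi_i)$ to $K_N$ and take $G_N=G\cap\{K_N\le N^{1/2}\}$. $\square$

The next lemma replaces the noise along a trajectory by the noise at the root. Its proof is a discrete sewing argument, as in [8].

**Lemma 2.** *On $G_N$, if $|X_i|\le\rho$ for $N\le i\le2N$, where $\rho$ is at most the radius of $U$, then*

$$\max_{N\le k<2N}\left|\sum_{i=N}^k\frac{Z(X_i,\xi_i)-Z(0,\xi_i)}i\right|\le CK_N^2\left(\rho+N^{-c/2}\right)N^{-1/2}.\tag{6}$$

*Proof.* For $I=[i,k)$, put $e_I=\sum_{l\in I}Z(X_l,\xi_l)/l-W_I(X_i)$. By (2),

$$|X_k-X_i|\le C\rho|I|/N+\|W_I\|+|e_I|.$$

If $I$ is split into consecutive intervals $I',I''$, it follows that

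$$|e_I|\le|e_{I'}|+|e_{I''}|+\|W_{I''}\|\left(C\rho|I'|/N+\|W_{I'}\|+|e_{I'}|\right).$$

Halve an initial interval $I_0$ of $[N,2N)$ repeatedly, $\lceil\log_2N\rceil$ times, allowing empty pieces. At level $h$ there are $2^h$ pieces, of length at most $2^{1-h}N$. Let $E_h$ be the sum of their $|e_I|$, and $w_h$ the maximum of their $\|W_I\|$. At the last level $E_h=0$, and

$$E_{h-1}\le(1+w_h)E_h+C\rho w_h+\sum_{I\text{ of level }h}\|W_I\|^2.$$

By (4), $\sum_hw_h\le CK_NN^{-1/2}\le C$. We also have $\|W_I\|\le CN^{-1}\sum_{i\in I}L(\xi_i)$. Using this bound for one factor of $\|W_I\|^2$ whenever the second term of (4) is the larger, we get

$$\sum_{I\text{ of level }h}\|W_I\|^2\le CK_N^2\left(N^{-1}2^{h/4}+N^{-1/2-c}\right)\le CK_N^2N^{-1/2-c}.$$

Hence $|e_{I_0}|=E_0$ is bounded by the right side of (6). So is $|W_{I_0}(X_N)-W_{I_0}(0)|\le\rho\|W_{I_0}\|$. $\square$

*Proof of Theorem 1.* We first check that $\Gamma\ne0$, using Gordin's decomposition [13]. Since $E|E[Y_i|\mathcal F_0]|\le C\alpha(i)^{1-1/p}$, the series $\eta_k=\sum_{i\ge1}E[Y_{k+i}|\mathcal F_k]$ converges in $L^1$. The variables $m_k=Y_k+\eta_k-\eta_{k-1}$ are stationary martingale differences.

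If $\Gamma=0$, then $E|\sum_{k\le n}m_k|=o(\sqrt n)$. Burkholder's inequality [6] states, for each coordinate, that

$$P\Big(\sum_{k\le n}m_k^2>t^2\Big)\le\frac3t\,E\Big|\sum_{k\le n}m_k\Big|.$$

Thus $n^{-1}\sum_{k\le n}|m_k|^2\to0$ in probability, and the ergodic theorem gives $m_k=0$. Then $\sum_{k=1}^nY_k=\eta_0-\eta_n$, contrary to (H2).

Suppose now that $\mathcal E=\{X_n\to0\}$ has positive probability. For each $n$, let $\xi'$ be a copy of $\xi$ that agrees with it before time $n$ and is conditionally independent of it given $\mathcal F_{n-1}$. Primes will refer to this copy. Then $X_n'=X_n$ and

$$P(\mathcal E\cap\mathcal E')=E\big[P(\mathcal E|\mathcal F_{n-1})^2\big]\to P(\mathcal E).$$

Let $\Omega_n$ be the event that both trajectories stay in the ball of radius $\rho_n$ from time $n$ on, and that $G_{2^jn}$ and $G'_{2^jn}$ hold for all $j\ge0$. If $\rho_n\ge n^{-c/2}$ tends to zero slowly enough, then $\liminf P(\Omega_n)\ge P(\mathcal E)$. The variable $K=\sum_j2^{-j/8}(K_{2^jn}+K'_{2^jn})$ has mean bounded uniformly in $n$.

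For $i\ge n$, put

$$P_i=\sum_{k=n}^{i-1}\frac{Z(X_k,\xi_k)-Z(X_k',\xi_k')}k,\qquad P_i^0=\sum_{k=n}^{i-1}\frac{Z(0,\xi_k)-Z(0,\xi_k')}k.$$

Summing (4) and (6) over $N=2^jn$ gives, on $\Omega_n$,

$$\sup_i|P_i^0|\le CKn^{-1/2},\qquad\sup_i|P_i-P_i^0|\le CK^2\rho_nn^{-1/2}.\tag{7}$$

On this event the sequence $Q_i=X_i-X_i'-P_i$ is bounded, $Q_n=0$, and

$$Q_{i+1}=(\mathrm{Id}+A/i)Q_i+f_i/i,\qquad f_i=AP_i^0+r_i,$$

where $|r_i|\le C\rho_n(|Q_i|+|P_i|)+C|P_i-P_i^0|$.

Let $\Phi_{k,i}=\prod_{l=i}^{k-1}(\mathrm{Id}+A/l)$. Choose $\lambda>0$ such that the eigenvalues of $A$ on the range of $\Pi$ have real part greater than $3\lambda$. For $k\ge i\ge n$ and $n$ large,

$$\|\Phi_{k,i}(\mathrm{Id}-\Pi)\|\le C(k/i)^\lambda,\qquad\|\Phi_{k,i}^{-1}\Pi\|\le C(i/k)^{3\lambda}.$$

Since $Q$ is bounded, it satisfies the Lyapunov–Perron formulas

$$(\mathrm{Id}-\Pi)Q_k=\sum_{i=n}^{k-1}\Phi_{k,i+1}(\mathrm{Id}-\Pi)\frac{f_i}i,\qquad\Pi Q_k=-\sum_{i\ge k}\Phi_{i+1,k}^{-1}\Pi\frac{f_i}i.\tag{8}$$

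In the norm $|Q|_*=\sup_i(n/i)^{2\lambda}|Q_i|$, they give $|Q|_*\le C|f|_*$. For $n$ large, the term $C\rho_n|Q|_*$ is absorbed by the left side. By (7), we obtain $|Q|_*\le CK^2n^{-1/2}$, and then $|r|_*\le CK^2\rho_nn^{-1/2}$.

Take $k=n$ in the second formula of (8), and use $\Phi_{i+1,n}^{-1}A/i=\Phi_{i,n}^{-1}-\Phi_{i+1,n}^{-1}$. This yields, on $\Omega_n$,

$$|\Theta_n-\Theta_n'|\le CK^2\rho_n,\qquad\text{where }\ \Theta_n=\sqrt n\sum_{k\ge n}\Phi_{k+1,n}^{-1}\frac{Y_k}k.\tag{9}$$

By (3), the terms with $k>tn$ contribute a variance of at most $C/t$ to $\Theta_n$. The invariance principle and summation by parts therefore show that $\Theta_n$ converges in law to $\Theta=\int_1^\infty t^{-A-\mathrm{Id}}\,dB_t$. This Gaussian vector has nonzero covariance, because $\Gamma\ne0$.

Deleting the first $\lfloor\sqrt n\rfloor$ terms changes $\Theta_n$ by $o(1)$ in $L^2$. Strong mixing then gives $E[\varphi(\Theta_n)|\mathcal F_{n-1}]\to E\varphi(\Theta)$ in $L^1$, for every bounded Lipschitz $\varphi$. Hence $(\Theta_n,\Theta_n')$ converges in law to two independent copies of $\Theta$, which are almost surely different. But (9) implies $\liminf P(|\Theta_n-\Theta_n'|\le\delta)\ge P(\mathcal E)$ for every $\delta>0$, a contradiction. $\square$

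## 3 Asymptotic study below the critical exponent

Write $x=(u,s)\in\mathbb R\times\mathbb R^D$. We consider gradient fields of the form

$$\widetilde R(x,\xi_n)=\nabla_x\left(-\frac{u^2}2+\frac{\mu|s|^2}2-\langle\varepsilon_n,x\rangle-u\,g_n(s)\right).\tag{10}$$

**Theorem 2.** *Let $2<p\le\infty$ and $0<b<p/(p-2)$, and let $r\ge3$ be an integer. There are $D$, $\mu>0$ and a stationary sequence $\xi_n=(\varepsilon_n,g_n)$ such that:*

1. *$\varepsilon_n$ is uniform on $[-1,1]^{D+1}$ and independent of $(g_n,(\xi_i)_{i<n})$;*
2. *$g_n$ is a centred random $C^\infty$ function that vanishes on a random neighbourhood of $0$, and $\|g_n\|_{C^r(\mathbb R^D)}\in L^p$;*
3. *$\alpha(n)=O(n^{-b})$;*
4. *the algorithm (2), (10), with $a=1$ and $X_1=0$, satisfies $P(X_n\to0)>0$.*

*In particular, $R(u,s)=(-u,\mu s)$ and (H1)–(H4) hold at the saddle point $\theta=0$.*

The idea is as follows. When $\mu$ is small, the coordinate $s$ remembers the early noise, which gives the trajectory a random address. The field $g_n$ occasionally corrects $u$ at that address, by quantized feedback. It also acts at very many random addresses, so that the future alone cannot identify the useful one.

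*Proof.* Throughout the proof, $|\cdot|$ is the supremum norm and $\varepsilon_n=(\varepsilon_n^u,\varepsilon_n^s)$. With $v_n=u_n/n$ and $c_n=1/(n(n+1))$, the algorithm reads

$$v_{n+1}=v_n+c_n\big(\varepsilon_n^u+g_n(s_n)\big),\qquad s_{n+1}=\Big(1-\frac\mu n\Big)s_n+\frac{\varepsilon_n^s+u_n\nabla g_n(s_n)}n.\tag{11}$$

*Step 1: parameters.* If $p=\infty$, take $h=0$. Otherwise take $h$ slightly below $1/(2(p-1))$. In both cases we can arrange $b(\frac12-h)<\frac12+h$. Choose $\eta>0$ so small that $\zeta=(r+6)\eta$ satisfies

$$\zeta<\tfrac14,\qquad b\big(\tfrac12-h+\zeta\big)\le\tfrac12+h-\zeta,\qquad hp\le\tfrac12+h-\zeta\ \text{ if }p<\infty.\tag{12}$$

Put $\mu=\eta^2/4$ and $\kappa=1+8/\eta$, and choose $D$ with $\mu D\ge\kappa+2b+3$. The integer $n_0$ is chosen last, and constants do not depend on it.

Let $n_j=\lceil n_{j-1}^{1+\eta}\rceil$ for $j\ge1$. For $j\ge0$, let $\delta_j$ be the power of two in $[n_j^{-\eta},2n_j^{-\eta})$. Define widths, amplitudes and durations by

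$$w_j=\delta_j/\mu,\qquad A_j=n_j^{h-(r+1)\eta},\qquad\ell_j=\big\lceil n_j^{1/2-h+(r+5)\eta}\big\rceil.$$

For $n_0$ large, $n_j\ge3n_{j-1}$ and $4\ell_j/n_j\le w_j\le1$. The *sites* and *values* of level $j\ge1$ are

$$\mathcal C_j=\{y\in w_j\mathbb Z^D:5w_j\le|y|\le2/\mu\},\qquad\mathcal V_j=\{A_ji/n_j:i\in\mathbb Z,\ |i|\le n_j\}.$$

Fix a smooth function $\psi$ equal to $1$ on $[-3,3]^D$ and supported in $(-4,4)^D$.

*Step 2: the noise.* For $t\in\mathbb Z$, $j\ge1$ and $y\in\mathcal C_j$, take the following independent variables:

- $\varepsilon_t$, uniform on the cube;
- $I_{t,j}$, Bernoulli with parameter $n_j^{\eta-1}$;
- a *decoy* $G_{t,j,y}$, equal to $0$ with probability $1-n_j^{-\kappa}$ and otherwise uniform on $\mathcal V_j\setminus\{0\}$.

If $I_{t,j}=1$, a *pulse* of level $j$ starts at time $t$. It is active for $\ell_j$ steps, unless another pulse of that level starts and replaces it.

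To obtain stationarity, we attach a *controller* to every $m\in\mathbb Z$. It follows a trajectory started at time $m+1$, whose stable coordinate at age $n$ is

$$\sigma_n^m=\sum_{k=1}^{n-1}\pi_{k,n}\varepsilon_{m+k}^s,\qquad\pi_{k,n}=\frac1k\prod_{l=k+1}^{n-1}\Big(1-\frac\mu l\Big).$$

We have $\pi_{k,n}\asymp k^{\mu-1}n^{-\mu}$ and, by induction, $\sum_k\pi_{k,n}\le1/\mu$. Let $[\varepsilon^s]_j$ denote $\varepsilon^s$ with each coordinate rounded down to a multiple of $\delta_j$.

At level $j$, controller $m$ looks for the first age $\tau_j\in[n_j,2n_j)$ with $I_{m+\tau_j,j}=1$. If there is none, it does nothing at this level. Otherwise it computes

$$\gamma_j=\sum_{k=\tau_j}^{\tau_j+\ell_j-1}c_k,\qquad V_j=\sum_{k=1}^{\tau_j-1}c_k\varepsilon_{m+k}^u+\sum_{1\le i<j}z_i\gamma_i,$$

where missing levels contribute zero. It then chooses

- the point $y_j\in w_j\mathbb Z^D$ nearest to $\sum_{k<\tau_j}\pi_{k,\tau_j}[\varepsilon_{m+k}^s]_j$, coordinate by coordinate;
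- the value $z_j\in\mathcal V_j$ nearest to $-V_j/\gamma_j$.

Ties are broken towards zero. If $y_j\in\mathcal C_j$, the controller issues the *command* $(m,j)$, which overwrites $G_{m+\tau_j,j,y_j}$ with $z_j$. Only finitely many commands can address one entry, and the one with the largest $m$ prevails.

Commands are computed from $\varepsilon$ and $I$ alone. Since $|\sigma_{n+1}^m-\sigma_n^m|\le2/n$, they satisfy

$$|\sigma_n^m-y_j|\le2w_j\qquad(\tau_j\le n<\tau_j+\ell_j).\tag{13}$$

Let $\widetilde G$ be the overwritten array. If the pulse of level $j$ active at time $t$ started at $t'$, put

$$g_{t,j}(s)=\sum_{y\in\mathcal C_j}\widetilde G_{t',j,y}\,\psi\big((s-y)/w_j\big).$$

If no such pulse is active, put $g_{t,j}=0$. Finally let $g_t=\sum_jg_{t,j}$.

The sequence $\xi_t=(\varepsilon_t,g_t)$ is stationary. The field $g_t$ uses $I$ and $G$ up to time $t$, and $\varepsilon$ only before time $t$. This proves assertion 1.

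Level $j$ is active at a given time with probability at most

$$\phi_j=n_j^{\eta-1}\ell_j\le2n_j^{-1/2-h+\zeta}.$$

Almost surely, then, $g_t$ is a finite sum of smooth functions vanishing near $0$. Moreover $\|g_{t,j}\|_{C^r}\le Cn_j^{h-\eta}$, so (12) bounds the $L^p$ norm of $\|g_t\|_{C^r}$ by $C\sum n_j^{-\eta}$. Reversing the signs of all $\varepsilon^u$ and all decoys changes $g_t$ into $-g_t$. This proves assertion 2.

*Step 3: the mixing rate.* Let $\mathsf A$ be an event determined by the variables $\varepsilon,I,G$ at times $t\le0$. Let $\mathsf B$ be determined by $(\varepsilon_t,g_{t,1},\dots,g_{t,J})_{t\ge n}$, for some finite $J$. It suffices to treat such $\mathsf B$, since they form an algebra whose generated $\sigma$-field contains $\sigma(\xi_t,\,t\ge n)$. We modify the construction of $\mathsf B$ until it is independent of $\mathsf A$, keeping $\mathsf A$ fixed.

First set to zero the fields of all pulses started at times $t\le0$, without changing the commands. By (12), this changes $\mathsf B$ with probability at most

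$$\sum_{j:\,\ell_j>n}\phi_j\le C\sum_{j:\,\ell_j>n}\ell_j^{-b}\le Cn^{-b}.\tag{14}$$

Next remove the commands $(m,j)$ with $m<0$. Only those with $j\le J$, $3n_j>n$ and $|m|<3n_j$ matter. Remove these one at a time, by decreasing $j$ and, for equal $j$, by increasing $m$.

Consider the removal of $(m,j)$. Let $\mathcal G$ be generated by all the variables except the decoys at times $t\ge1$. Let $\mathcal H\subset\mathcal G$ be obtained by replacing $\varepsilon_{m+1}^s$ with $[\varepsilon_{m+1}^s]_{j-1}$.

Every remaining command $(m',j')$ that matters has $m'>m$ or $j'<j$, so it is $\mathcal H$-measurable. Given $\mathcal H$, the indicator of $\mathsf B$ after the removal is therefore a function $F$ of the independent decoys at times $t\ge1$. The command $(m,j)$ has the lowest priority among those left at its level. Hence the indicator before the removal is the same function $F$, with at most one argument $G_{t,j,y_j}$ overwritten. The time $t=m+\tau_j$ is $\mathcal H$-measurable. Nothing changes unless it exists and is positive.

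Given $\mathcal H$, the vector $[\varepsilon_{m+1}^s]_j$ is uniform on a grid with $\delta_{j-1}/\delta_j\ge n_j^{2\mu}/2$ points in each coordinate. In each coordinate, at most $1+w_j/(\pi_{1,\tau_j}\delta_j)\le Cn_j^\mu$ of these points lead to the same coordinate of $y_j$. Consequently

$$P(y_j=y\mid\mathcal H)\le Cn_j^{-\mu D}.\tag{15}$$

Still conditionally on $\mathcal H$, put $\Delta_y=\max_z|E[F\mid G_{t,j,y}=z]-EF|$, with $\Delta_y=0$ outside $\mathcal C_j$. The variables $E[F\mid G_{t,j,y}]-EF$ are orthogonal projections of $F-EF$ on mutually orthogonal spaces. Each decoy value has probability at least $n_j^{-\kappa-1}/2$. Bessel's inequality thus gives $\sum_y\Delta_y^2\le2n_j^{\kappa+1}$.

Since $\mathsf A\in\mathcal G$, the removal changes $P(\mathsf A\cap\mathsf B)$ by at most $E\Delta_{y_j}$. By (15) and the Cauchy–Schwarz inequality,

$$E\Delta_{y_j}\le Cn_j^{(\kappa+1-\mu D)/2}\le Cn_j^{-b-1}.$$

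All the removals together cost at most $C\sum_{3n_j>n}n_j^{-b}\le Cn^{-b}$.

The final event $\mathsf B^*$ depends only on variables at times $t\ge1$. With (14), we obtain $|P(\mathsf A\cap\mathsf B)-P(\mathsf A)P(\mathsf B^*)|\le Cn^{-b}$. Applying this also to $\mathsf A=\Omega$ proves assertion 3.

*Step 4: convergence to the saddle point.* From now on $\sigma_n,\tau_j,y_j,z_j,\gamma_j,V_j$ refer to controller $0$. Consider the following conditions.

(i) For every $j$, the age $\tau_j$ exists, its pulse is not interrupted, and $y_j\in\mathcal C_j$.

(ii) $|\sigma_n|\le n^{-\mu/2}$ and $\big|\sum_{k=n}^{n'}c_k\varepsilon_k^u\big|\le n^{-3/2+\eta}$ for all $n'\ge n\ge n_0$.

(iii) For all $n,j\ge1$, the pulse of level $j$ active at time $n$, if any, has no nonzero decoy and no command of another controller at distance less than $4w_j$ from $\sigma_n$.

We show that they hold together with probability tending to $1$ as $n_0\to\infty$.

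For (i), $y_j\notin\mathcal C_j$ implies $|\sigma_{\tau_j}|\le7w_j$. Integrating over $\varepsilon_1^s$ bounds the probability of this by $C(w_jn_j^\mu)^D\le Cn_j^{-\mu D}$. The other two failures have probabilities at most $\exp(-n_j^\eta)$ and $\phi_j$.

Condition (ii) follows from Hoeffding's inequality, applied to $\sigma_n$ and to $\sum_{k\ge n}c_k\varepsilon_k^u$. Indeed $\sum_k\pi_{k,n}^2\le Cn^{-2\mu}$ and $\sum_{k\ge n}c_k^2\le Cn^{-3}$.

Under (ii), condition (iii) is automatic for $n>n_j^{\kappa-1}$, because then $|\sigma_n|\le w_j$. At the earlier times, the total probability of meeting a nonzero decoy of level $j$ is at most $8^D/n_j$. By (13), meeting a command $(m,j)$ at time $n$ requires

$$n_j\le n-m<3n_j\quad\text{and}\quad|\sigma_{n-m}^m-\sigma_n|\le6w_j.\tag{16}$$

For $m\ne0$, the coefficient of $\varepsilon_{m+1}^s$ in this difference is at least $\pi_{1,n-m}/3$. This is clear for $m<0$. For $m>0$ it follows from

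$$\frac{\pi_{m+1,n}}{\pi_{1,n-m}}\le\frac{\pi_{m+1,n}}{\pi_{1,n}}=\prod_{l=2}^{m+1}\frac{l-1}{l-\mu}\le\frac23.$$

Thus (16) has probability at most $Cn_j^{-\mu D}$, and there are at most $2n_j^\kappa$ relevant pairs $(m,n)$. The sum of all these failure bounds tends to zero as $n_0\to\infty$.

Fix $n_0$ large, and add the condition

(iv) $|e_0|\le n_0^{-2}$, where $e_0=\sum_{1\le k<n_0}c_k\varepsilon_k^u$.

It has positive probability. It is independent of (i)–(iii), since the times and sites of commands do not involve $\varepsilon^u$. We work on the intersection of the four events.

By (i), (iii) and (13), the function $g_n$ is constant near $\sigma_n$. Its value there is $z_j$ if $\tau_j\le n<\tau_j+\ell_j$, and $0$ if there is no such $j$. Induction in (11) gives $s_n=\sigma_n$, which tends to $0$ by (ii). It also gives $v_{\tau_j}=V_j$.

Put $\tau_0=n_0$ and $e_j=V_j+z_j\gamma_j$. We claim that $|e_j|\le n_j^{-2}$. If this holds at $j-1$, then (ii) gives

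$$|V_j|=\Big|e_{j-1}+\sum_{k=\tau_{j-1}}^{\tau_j-1}c_k\varepsilon_k^u\Big|\le2n_{j-1}^{-3/2+\eta}\le n_j^{-3/2+3\eta}.$$

On the other hand,

$$\tfrac19n_j^{-3/2+4\eta}\le A_j\gamma_j\le2n_j^{-3/2+4\eta}.$$

Hence $|V_j/\gamma_j|\le A_j$, and the choice of $z_j$ yields $|e_j|\le A_j\gamma_j/n_j\le n_j^{-2}$. This proves the claim.

For $j\ge2$ and $\tau_{j-1}+\ell_{j-1}\le n\le\tau_j+\ell_j$, it follows that

$$|v_n|\le2n_{j-1}^{-3/2+\eta}+|z_j\gamma_j|\le3n_j^{-3/2+3\eta}.$$

As $n\le3n_j$, we get $|u_n|\le9n_j^{-1/2+3\eta}\to0$. This proves assertion 4. $\square$

If $\varepsilon^u$ is multiplied by $n_0^{-2}$, condition (iv) always holds and the rest of the proof is unchanged. With noise uniform on a suitable box, the probability of converging to the saddle point can therefore be made arbitrarily close to $1$.

## 4 Asymptotic study without a mixing rate

Let $\beta(n)$ be the total variation distance between the joint law of $(\xi_i)_{i\le0}$ and $(\xi_i)_{i\ge n}$ and the product of their laws. The data are absolutely regular if $\beta(n)\to0$.

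**Theorem 3.** *Under (H1) and (H2), we have $P(X_n\to\theta)=0$ in each of the following cases:*

(a) *$\beta(n)\to0$;*

(b) *$\alpha(n)\to0$ and the root is repulsive, that is, $\Pi=\mathrm{Id}$. The latter condition is automatic when $d=1$.*

The proof of (a) uses a rigidity property analogous to that of [12]. The dispersion of sums of mixing variables, which underlies both cases, was studied in [3].

*Proof.* We keep the notation of Section 2 and begin with a cone property. For each $\epsilon>0$ there are $\rho>0$ and events $\mathcal D_n\in\sigma(\xi_i,\,i\ge n)$, with $P(\mathcal D_n)\to1$, on which the following holds. Any two solutions $x,x'$ of (2), driven by the same data from time $n$ on and staying in the ball of radius $\rho$, satisfy

$$|\Pi(x_n-x_n')|\le\epsilon|x_n-x_n'|.\tag{17}$$

Indeed, let $\mathcal D_n$ require, for all $N\ge n$,

$$\sum_{N\le i<2N}\frac{L(\xi_i)}i\le2EL,\qquad\max_{N\le k<2N}\Big\|\sum_{i=N}^k\frac{D_xH(0,\xi_i)-A}i\Big\|\le\rho.$$

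Its probability tends to $1$ by the ergodic theorem. At step $i$, the difference $x_i-x_i'$ is multiplied by $\mathrm{Id}+M_i/i$, where $\|M_i-D_xH(0,\xi_i)\|\le C\rho L(\xi_i)$. The products $\Psi$ of these matrices satisfy

$$\Psi_{2N,N}-\Phi_{2N,N}=\sum_{N\le i<2N}\Phi_{2N,i+1}\frac{M_i-A}i\Psi_{i,N}.$$

On $\mathcal D_n$ the outer factors are bounded and have bounded variation in $i$. Summation by parts gives $\Psi_{2N,N}=2^A+O(\rho)+o(1)$.

Fix $\epsilon'>0$. In a norm adapted to $\Pi$, every matrix close enough to $2^A$ preserves the cone $\{\|\Pi x\|\ge\epsilon'\|x-\Pi x\|\}$ and multiplies $\|\Pi x\|$ there by at least $2^{2\lambda}$. A nonzero difference in this cone cannot remain bounded. Taking $\epsilon'$ and then $\rho$ small proves (17).

Suppose that $\mathcal E=\{X_n\to0\}$ has probability $e>0$, and put $S_k=Y_1+\dots+Y_k$. We shall show that for every $\delta>0$ there are $C_\delta$ and vectors $b_k$ with

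$$\sup_kP(|S_k-b_k|>C_\delta)\le\delta.\tag{18}$$

This contradicts (H2). Indeed, for $\delta<1/3$, stationarity gives $|b_{k+l}-b_k-b_l|\le3C_\delta$, hence $|b_k-b_{km}/m|\le3C_\delta$. The ergodic theorem gives $b_{km}/m\to0$ as $m\to\infty$, so $|b_k|\le3C_\delta$.

In both cases we use two facts. The event $\mathcal E$ can be approximated by events depending on finitely many data. Also, for fixed $k$,

$$1_{\mathcal E}\Big(n(X_{n+k}-X_n)-\sum_{i=n}^{n+k-1}H(0,\xi_i)\Big)\to0\quad\text{in probability}.\tag{19}$$

*Case (a).* Obtain $\xi'$ by resampling $(\xi_n,\dots,\xi_{n+k-1})$ conditionally on all the other coordinates. Then $X_n'=X_n$ and $P(\mathcal E\triangle\mathcal E')\to0$. Put $\Delta_n=\sum_{i=n}^{n+k-1}(H(0,\xi_i)-H(0,\xi_i'))$, whose law does not depend on $n$.

By (19), and by (17) at time $n+k$ with arbitrary $\epsilon$, we have $1_{\mathcal E}\Pi\Delta_n\to0$ in probability. For $t>0$, the variables $P(|\Pi\Delta_n|>t\mid\xi)$ are shifts of one bounded function of $\xi$. Mixing therefore gives $e\,P(|\Pi\Delta_1|>t)=0$. Thus, for every $k$, the sum $S_k$ is a function of the data outside $[1,k]$.

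Choose $g$ with $\beta(g)\le\delta/4$, and let $O$ denote the data outside $[1-g,k+g]$. The sum of the $Y_i$ over this larger interval is a function $F_k(O)$. Hence $P(|S_k-F_k(O)|>C_\delta)\le\delta/4$, with $C_\delta$ independent of $k$. The law of $(S_k,O)$ is within $3\beta(g)$ of the product of its marginals. Fubini's theorem under the product law gives (18).

*Case (b).* By (17) with $\epsilon=1/2$, on $\mathcal D_n$ at most one point at time $n$ has a trajectory staying in the ball of radius $\rho$. Call it $\varphi_n$, and put $\varphi_n=0$ if there is none or if $\mathcal D_n$ fails. By the Lusin–Souslin theorem, $\varphi_n$ is a measurable function of $(\xi_i)_{i\ge n}$. Moreover $P(\mathcal E\cap\{X_n\ne\varphi_n\})\to0$.

We argue on one coordinate at a time. Fix $\delta'>0$ and $g$ with $\alpha(g)\le\delta'$. There is $C$ such that, for large $n$,

$$P\big(\mathcal E\cap\{n|X_{n-g}-\varphi_n|>C\}\big)\le\delta'.$$

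Let $t_n$ be a median of $X_{n-g}$ given $\mathcal E$. Apply strong mixing to $\mathcal E\cap\{X_{n-g}\le t_n\}$ and $\{\varphi_n>t_n+C/n\}$, after approximating $\mathcal E$. Do the same on the other side of $t_n$. This gives

$$P(n|\varphi_n-t_n|>C)\le8\delta'/e+o(1).$$

Use this at times $n$ and $n+k$, together with (19). Since $\mathcal E$ is asymptotically independent of $\sigma(\xi_i,\,i\ge n)$, we obtain

$$e\,P\big(|S_k-n(t_{n+k}-t_n)|>2C+1\big)\le16\delta'/e+o(1)\qquad(n\to\infty).$$

The constant $C$ does not depend on $k$, so (18) follows. $\square$

**Application.** Least squares in a nonlinear regression.

Let $\xi_n=(T_n,O_n)$ be stationary pairs of covariates and responses, and let $\widetilde R$ be the gradient in $x$ of $\frac12(O_n-m(x,T_n))^2$. Suppose that the risk has only nondegenerate critical points, and that (H1) and (H2) hold at each one that is not a local minimum. These points form a countable set.

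If the data are absolutely regular, as for a stationary Gaussian vector autoregression, Theorem 3 shows that almost surely none of these points is the limit of (2). If the data are only strongly mixing, Theorem 1 gives the same conclusion when (H3) and (H4) hold at each of them with $b>p/(p-2)$.
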